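\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\title{When is the least favorable noise Gaussian?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a non-degenerate square-integrable random variable. A least favorable noise maximizes the prediction error $E[X-E[X|X+Y]]^2$ among all $Y$ independent of $X$ with $\var Y\le\epsilon^2$. Gaussian noise is least favorable for a Gaussian $X$, and we study the converse. We prove that if Gaussian noise is least favorable for a single $\epsilon>0$, then $X$ is Gaussian, provided that one of two conditions holds. The first is that the multiple real zeros of the characteristic function of $X$ have density zero, which is the case if it has no zeros or only simple ones. The second is that $\epsilon^2/\var X$ exceeds an absolute constant. With neither condition, we show that for a non-Gaussian $X$ and any $\delta>0$, Gaussian noise is least favorable for at most finitely many $\epsilon\ge\delta$. The proofs rest on a study of the optimal predictor in the complex plane.
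\end{abstract}

\section{Introduction}\label{sec:intro}

The following problem was introduced in 2022 by Ernst, Kagan and Rogers (\cite{EKR}). Given a square-integrable signal $X$, find an independent noise $Y$ with $\var Y\le\epsilon^2$ for which
\[
E\left[X-E[X|X+Y]\right]^2=\var X-\var E[X|X+Y]
\]
is as large as possible. They gave conditions characterizing such a ``least favorable noise'' and found it for infinitely divisible $X$. Huang (\cite{Huang}) then proved that a least favorable noise always exists and has variance exactly $\epsilon^2$.

Since every signal has a least favorable noise, one may try to recover the signal from the noise. We ask the most basic question of this kind: `if the least favorable noise is Gaussian, must the signal be Gaussian?' The question has a practical side. Gaussian noise is often adopted as a worst-case model, and for every signal it is indeed asymptotically the worst as $\epsilon\to\infty$, in the sense that the optimal predictor becomes linear (\cite[Theorem 5]{AVR}; see also \cite[Theorem 7]{ARB}). One would like to know when it is exactly the worst.

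Earlier work answers the question in the ``matching'' case of Akyol, Viswanatha and Rose (\cite{AVR}). This is the case in which the power $\epsilon^2/\var X$ of the characteristic function of $X$ is again a characteristic function, for example when $X$ is infinitely divisible or the power is an integer. A least favorable noise must then make the optimal predictor linear, and under Gaussian noise this happens only for Gaussian $X$. The non-matching case, raised in \cite[Section VII]{ARB}, is different. Let $X=\pm1$ with equal probabilities and let $\epsilon<1$. Clipping $X+Y$ to $[-1,1]$ gives an error of at most $E[Y^2]/2$. The noise equal to $\pm1$ with probability $\epsilon^2/2$ each, and to $0$ otherwise, forces this error and is thus least favorable. Its optimal predictor is nonlinear. Moreover, the same noise is least favorable for a signal distributed like itself. In general, then, a least favorable noise neither forces linearity nor determines the signal.

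To state our results, let $X$ be non-degenerate with mean $0$ and finite variance. As in \cite{Huang}, let $\mathcal V_\epsilon(X)$ be the class of $Y$ independent of $X$ with $E[Y]=0$ and $E[Y^2]\le\epsilon^2$, and let
\[
L(X,\epsilon):=\inf_{Y\in\mathcal V_\epsilon(X)}\var E[X|X+Y].
\]
Let $Z$ be a standard Gaussian variable independent of $X$. By \cite[Theorem 7]{Huang}, the only Gaussian candidate at level $\epsilon$ is $\epsilon Z$, so we define
\[
\G(X):=\{\epsilon>0:\ \var E[X|X+\epsilon Z]=L(X,\epsilon)\}.
\]
For Gaussian $X$ this set is $(0,\infty)$. Write $\varphi(u):=E[e^{iuX}]$ and $D:=\{u\in\R:\varphi(u)=\varphi'(u)=0\}$, and consider the condition
\begin{equation}\tag{D}\label{D}
\#\,(D\cap[0,r])=o(r)\qquad\text{as }r\to\infty .
\end{equation}
It is much weaker than the non-vanishing of $\varphi$, a customary assumption in characterization problems. Our main result (Theorem \ref{thm:main}) is that, under \eqref{D}, the set $\G(X)$ is empty unless $X$ is Gaussian. To our knowledge, no such characterization was known outside the matching case. The proof has three steps:
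\begin{enumerate}[(i)]
\item Optimality of Gaussian noise forces the optimal predictor to be linear up to a bounded term;
\item Under \eqref{D}, the predictor has finitely many poles in each horizontal strip of the complex plane;
\item If there were any pole, $\varphi'/\varphi$ would have a large positive real part far out on a horizontal line, at points where the boundedness of $\varphi$ on that line forbids this.
\end{enumerate}
Complex zeros of a Laplace transform have also been used by Zhang (\cite{Zhang}) for a different characterization of the Gaussian law, through analyticity of the prediction error at zero signal-to-noise ratio.

Section \ref{sec:predictor} carries out step (i), and Section \ref{sec:main} steps (ii) and (iii). The last two sections do not assume \eqref{D}. Section \ref{sec:large} proves the characterization for every $X$ when $\epsilon^2\ge C_0\var X$, where $C_0$ is an absolute constant. Section \ref{sec:G} shows that for any non-Gaussian $X$ and $\delta>0$, the set $\G(X)\cap[\delta,\infty)$ is finite. We have not been able to remove \eqref{D} at every noise level; Remark \ref{rem:open} describes the case that is left.

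\section{The predictor under least favorable Gaussian noise}\label{sec:predictor}

In this section we show that the predictor is nearly linear (Lemma \ref{lem:bounded}) and derive the equation \eqref{eq:fourier} for its nonlinear part. Since $\epsilon\in\G(X)$ if and only if $1\in\G(X/\epsilon)$, we assume throughout the section that $1\in\G(X)$. Put $S:=X+Z$. Then $E[X|S]=g(S)$, where
\[
g(s):=\frac{E[Xe^{sX-X^2/2}]}{E[e^{sX-X^2/2}]},\qquad g'(s)=\var(X|S=s)>0 .
\]
Let $R(y):=E[(X-g(X+y))^2]$. Our first lemma is a Lagrange condition of the kind used in \cite{EKR}. We give a direct proof of its necessity.

\begin{lemma}\label{lem:lagrange}
There are $a\ge0$ and $\lambda\in(0,1)$, with $\lambda^2\le\var X$, such that $R(y)=a+\lambda^2y^2$ for almost every $y$ and
\begin{equation}\label{eq:shift}
\|g(S+m)-g(S)\|_2=\lambda|m|\qquad\text{for all }m\in\R .
\end{equation}
\end{lemma}

\begin{proof}
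Let $w$ be a Borel function with $|w|\le1$ and $E[w(Z)Z^j]=0$ for $j=0,1,2$. For $|\delta|\le1/2$, the noise whose density with respect to the law of $Z$ is $1+\delta w$ belongs to $\mathcal V_1(X)$. Write $\Delta:=X-g(S)$. Under this noise, a predictor $g+d$ with $d(S)\in L^2$ has error
\begin{align*}
&E[(\Delta-d(S))^2(1+\delta w(Z))]\\
&\qquad\ge E[\Delta^2]+\delta E[R(Z)w(Z)]-2|\delta|\,\|\Delta\|_2\|d(S)\|_2+\tfrac12\|d(S)\|_2^2\\
&\qquad\ge E[\Delta^2]+\delta E[R(Z)w(Z)]-2\delta^2E[\Delta^2],
\end{align*}
where we used $E[\Delta\, d(S)]=0$. The infimum over $d$ is at most $E[\Delta^2]$, because $Z$ is least favorable. Letting $\delta\to0$ from both sides gives $E[R(Z)w(Z)]=0$. A linear functional vanishing on the common kernel of three others is a linear combination of them. Hence $R$ agrees almost everywhere with a polynomial of degree at most $2$. Now
\[
E[R(Z+m)]=E[(X-g(S+m))^2]=E[\Delta^2]+\|g(S+m)-g(S)\|_2^2 .
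\]
The last term is therefore a polynomial in $m$ of degree at most $2$, which vanishes at $0$ and is positive elsewhere. So it equals $\lambda^2m^2$ with $\lambda>0$. It follows that $R(y)=a+\lambda^2y^2$ almost everywhere, and $a\ge0$ since $R\ge0$. Finally, comparison with the best linear predictor gives $a+\lambda^2=E[\Delta^2]\le\var X/(1+\var X)$.
\end{proof}

Define $h(s):=g(s)-\lambda s$ and $B:=\sup_{s\in\R}|h(s)|$. Since $E[h(S)]=0$, squaring \eqref{eq:shift} gives
\begin{equation}\label{eq:shifth}
-2\lambda m\,E[h(S+m)]=\|h(S+m)-h(S)\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:bounded}
There is an absolute constant $C_1$ such that $B\le C_1\lambda\sqrt{1+\var X}$.
\end{lemma}

\begin{proof}
Put $\tau:=\sqrt{1+\var X}$, $T:=S/\tau$, $G(t):=g(\tau t)/(\lambda\tau)$ and $f(t):=G(t)-t$. Then $E[T]=E[G(T)]=0$, $E[T^2]=1$, $G$ is increasing, and $\|G(T+m)-G(T)\|_2=|m|$. These properties are preserved by the symmetry $(T,G(t))\mapsto(-T,-G(-t))$. We must bound $|f|$ by an absolute constant.

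For $m\ge0$ and $t'\le t''$, monotonicity gives
\begin{equation}\label{eq:mono}
\big(G(m+t')-G(t'')\big)\,P(t'\le T\le t'')^{1/2}\le m .
\end{equation}
Let $t_0$ be the median of $T$, so that $|t_0|\le1$ and $P(-2\le T\le t_0)\ge1/4$. By \eqref{eq:mono} and symmetry, $|G(t)-G(t_0)|\le2|t|+4$ for all $t$. As $E[G(T)]=0$, we get $|G(t)|\le2|t|+10$. For $K\ge2$ and $m\ge0$, another use of \eqref{eq:mono} gives
\[
G(m-K)\le m(1-K^{-2})^{-1/2}+2K+10 .
\]
In the other direction, splitting according to whether $|T|\le K$,
\begin{align*}
m&\le G(m+K)-G(-K)+\big\|(2m+4|T|+20)\mathbf 1_{\{|T|>K\}}\big\|_2\\
&\le G(m+K)+2m/K+2K+34 .
\end{align*}
Taking $K$ large and using symmetry, we find for each $\delta>0$ a constant $C(\delta)$, depending on $\delta$ alone, such that
\begin{equation}\label{eq:sublinear}
|f(t)|\le\delta|t|+C(\delta)\qquad\text{for all }t .
\end{equation}

Fix $\theta\in(0,1]$. By \eqref{eq:sublinear}, $|f(t)|-\theta|t|$ attains its maximum at some $t_1$. By symmetry we may assume $A:=f(t_1)\ge0$. Then
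\begin{equation}\label{eq:penal}
|f(t)|\le A+\theta(|t|-|t_1|)\qquad\text{for all }t .
\end{equation}
Suppose that $A\ge30$, and let $m:=t_1+3$. If $|T|\le3$, then $f(T+m)\ge A-6$, because $G$ is increasing. In any case $f(T+m)\ge-(A+3+|T|)$, by \eqref{eq:penal}. Therefore
\[
E[f(T+m)]\ge\tfrac89(A-6)-\tfrac19(A+3)-\tfrac13\ge A/2 .
\]
By \eqref{eq:shifth} and \eqref{eq:penal},
\[
|m|A\le\|f(T+m)-f(T)\|_2^2\le(2A+5)^2\le5A^2 .
\]
Thus $|t_1|\le6A$, and \eqref{eq:sublinear} with $\delta=1/12$ gives $A\le2C(1/12)$. In all cases, $A\le C_1:=\max\{30,2C(1/12)\}$. By \eqref{eq:penal}, $|f(t)|\le C_1+\theta|t|$, and we let $\theta\to0$.
\end{proof}

We record some consequences. The entire function
\[
F(z):=e^{-\lambda z^2/2}E[e^{zX-X^2/2}]
\]
is positive on $\R$, and $h=F'/F$. This formula extends $h$ to a meromorphic function. Since $|F(x+iv)|\le F(x)e^{\lambda v^2/2}$, the functions $F_x(z):=F(x+z)/F(x)$, $x\in\R$, satisfy
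\begin{equation}\label{eq:Fx}
|F_x(z)|\le\exp\big(B|\re z|+\lambda(\im z)^2/2\big),\qquad |\log F_x(s)|\le B|s|\quad(s\in\R).
\end{equation}
The density of $S$ is
\begin{equation}\label{eq:density}
p(s)=(2\pi)^{-1/2}e^{-(1-\lambda)s^2/2}F(s)=\exp\big(-(1-\lambda)s^2/2+O(1+|s|)\big).
\end{equation}
As $E[e^{vX}]\le E[e^{vS}]$, the function $\varphi$ is entire and
\begin{equation}\label{eq:phi}
|\varphi(u+iv)|\le e^{C(1+v^2)}\qquad(u,v\in\R)
\end{equation}
for some $C$. If $F$ has no complex zeros, then by \eqref{eq:Fx} and Hadamard's factorization theorem it is the exponential of a polynomial of degree at most $2$. In that case $S$ is Gaussian, and hence so is $X$. We thus have
\begin{equation}\label{eq:zerofree}
F\text{ has no complex zeros}\quad\Longrightarrow\quad X\text{ is Gaussian}.
\end{equation}

Since $h$ is bounded and continuous on $\R$, the function $R$ is continuous, so $R(y)=a+\lambda^2y^2$ for all $y$. Put $k(s):=2\lambda sh(s)+h(s)^2$ and $a_0:=a-(1-\lambda)^2\var X$. Expanding the square in $R$ gives
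\begin{equation}\label{eq:main}
E[k(X+y)]-2E[Xh(X+y)]=a_0\qquad(y\in\R).
\end{equation}
We write $\hat\psi(s):=\int\psi(u)e^{-ius}\,du$ for the Fourier transform and $\check\psi$ for its inverse. Multiplying \eqref{eq:main} by $\hat\psi(y)$ and integrating, we obtain, for every Schwartz function $\psi$,
\begin{equation}\label{eq:fourier}
\int_\R\Big(k\,\widehat{\varphi\psi}+2i\,h\,\widehat{\varphi'\psi}\Big)\,ds=2\pi a_0\psi(0).
\end{equation}
In particular, $\varphi\hat k+2i\varphi'\hat h=0$ on $\R\setminus\{0\}$ in the sense of distributions.

\section{Characterization of the Gaussian signal}\label{sec:main}

This section proves our main result, Theorem \ref{thm:main}, from two lemmas. Only the first of them uses \eqref{D}.

\begin{lemma}\label{lem:flat}
Suppose that $1\in\G(X)$ and that \eqref{D} holds. Then $F_x\to1$ locally uniformly on $\mathbb C$ as $|x|\to\infty$.
\end{lemma}

\begin{proof}
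By \eqref{eq:Fx} and Montel's theorem, it is enough to show that any locally uniform limit $F_*$ of $F_{x_n}$, with $|x_n|\to\infty$, is identically $1$. Such a limit is positive on $\R$, and its normalized translates $F_*(x+z)/F_*(x)$ obey \eqref{eq:Fx}. On $\R$, the function $h_*:=F_*'/F_*$ is the bounded pointwise limit of $h(x_n+\cdot)$. By \eqref{eq:main}, $yE[h(X+y)]$ is bounded in $y$. Hence
\begin{equation}\label{eq:limit}
E[h_*(X+y)]=0\qquad(y\in\R).
\end{equation}
Thus $\varphi\hat h_*=0$, and $\hat h_*$ is supported on the real zeros of $\varphi$, which are isolated.

We first show that a simple zero $u_0$ is not in this support. Choose $\chi\in C_c^\infty(\R)$ equal to $1$ near $u_0$, whose support contains neither $0$ nor any other zero of $\varphi$. Write $\xi:=u-u_0$ and $\xi\varphi'/\varphi=1+\xi\ell$, where $\ell$ is smooth near the support of $\chi$. Multiply the equation $\varphi\hat k+2i\varphi'\hat h=0$ by $\chi\xi/\varphi$ and use $\hat k=2i\lambda(\hat h)'+\widehat{h^2}$. The result is
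\[
\xi\big(2i\lambda(\chi\hat h)'+\omega\big)+2i\chi\hat h=0,\qquad
\omega:=\chi\widehat{h^2}+2i(\chi\ell-\lambda\chi')\hat h .
\]
Let $A$ and $A_1$ be the inverse Fourier transforms of $\chi\hat h$ and $\omega$ in the variable $\xi$. They are smooth and bounded, because $h$ and $h^2$ are bounded. For $V(s):=2\lambda sA(s)+A_1(s)$, the last display says that $V'=2A$. Equivalently,
\[
\big(|s|^{-1/\lambda}V(s)\big)'=-\frac{|s|^{-1/\lambda}A_1(s)}{\lambda s}\qquad(s\ne0).
\]
Since $V(s)=O(1+|s|)$ and $\lambda<1$, we have $|s|^{-1/\lambda}V(s)\to0$ at $\pm\infty$. Integrating from $\pm\infty$ gives $|V|\le\sup|A_1|$. Therefore $A(s)=e^{-iu_0s}(h*\check\chi)(s)$ tends to $0$ as $|s|\to\infty$. It follows that $h_**\check\chi=0$, as required.

So $\hat h_*$ is supported on $D$. As $h_*$ is bounded, no derivatives of point masses can occur, and $\hat h_*=2\pi\sum_{u\in D}c_u\delta_u$.

Suppose now that $F_*$ has zeros. They are symmetric about $\R$, and $\beta:=\inf\{|\im\rho|:F_*(\rho)=0\}$ is positive by \eqref{eq:Fx} and Cauchy's estimate. We use Landau's lemma (\cite[Section 3.9]{Titchmarsh}): if $f$ is analytic, $f(0)=1$, and $|f|<e^M$ on $|z|\le r$, where $M>1$, then on $|z|\le r/4$ the function $f'/f$ differs by $O(M/r)$ from the sum of $1/(z-\rho)$ over the zeros with $|\rho|\le r/2$. It gives
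\[
h_*(x+iv)=\sum_{F_*(\rho)=0,\ |\rho-x|\le2\beta+2}\frac1{x+iv-\rho}+O(1)
\]
uniformly in $x\in\R$ and $|v|<\beta$. By Jensen's formula, the number of terms, counted with multiplicity, is bounded. Hence $h_*$ is bounded on every strip $|\im z|\le v<\beta$. For $0\le v<\beta$, the terms with $\im\rho>0$ have positive imaginary part, and the others have modulus at most $1/\beta$. So there is a constant $C$, independent of $v\in[0,\beta)$, with
\begin{equation}\label{eq:onesided}
\inf_x\im h_*(x+iv)\ge-C,\qquad\sup_x\im h_*(x+iv)\ge\frac1{\beta-v}-C .
\end{equation}

For $u\in D$ we have $c_ue^{iuz}=(h_**\check\chi_u)(z)$, where $\chi_u$ is a fixed bump function translated to $u$ and made sufficiently narrow. The norm $\|\check\chi_u\|_1$ does not depend on $u$, and the identity extends analytically to $|\im z|<\beta$. Hence $c_u=O(e^{-v|u|})$ for each $v<\beta$. By \eqref{D} and the symmetry of $D$, the series $h_*(z)=\sum c_ue^{iuz}$ converges absolutely in that strip, and
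\[
\im h_*(x+iv)=i\sum_{u\in D}c_u\sinh(uv)\,e^{iux}.
\]
We now use Carath\'eodory's argument for bounding coefficients. The function $C+\im h_*(x+iv)$ of $x$ is non-negative, and its mean value is $C$ since $0\notin D$. Its Fourier coefficients thus have modulus at most $C$. Letting $v\uparrow\beta$ gives $|c_u|\sinh(|u|\beta)\le C$. Consequently, by \eqref{D},
\[
\sup_x\im h_*(x+iv)\le C\sum_{u\in D}e^{-|u|(\beta-v)}=o\Big(\frac1{\beta-v}\Big)\qquad\text{as }v\uparrow\beta,
\]
which contradicts \eqref{eq:onesided}.

So $F_*$ has no zeros. By Hadamard's theorem $h_*$ is affine. Being bounded on $\R$, it is constant, and by \eqref{eq:limit} it is $0$. Thus $F_*\equiv F_*(0)=1$.
\end{proof}

The second lemma supplies points at which the value of $\varphi$ controls the values elsewhere. They play a role similar to that of P\'olya peaks in the theory of entire functions. The proof is given in the Appendix.

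\begin{lemma}\label{lem:peak}
Suppose that $1\in\G(X)$, and let $v_0\in\R$. There is $K>0$ such that, for some arbitrarily large $U>0$, the point $\zeta=U+iv_0$ satisfies $\varphi(\zeta)\ne0$,
\begin{equation}\label{eq:peak1}
\re\frac{\varphi'(\zeta)}{\varphi(\zeta)}\le\frac U8,
\end{equation}
and
\begin{equation}\label{eq:peak2}
|\varphi(\zeta+w)|+|\varphi'(\zeta+w)|\le|\varphi(\zeta)|\,e^{KU(1+|w|^2)}\qquad(w\in\mathbb C).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $X$ be non-degenerate with mean zero and finite variance, and assume \eqref{D}. If Gaussian noise is least favorable for $X$ at some $\epsilon>0$, then $X$ is Gaussian.
\end{theorem}

\begin{proof}
We may take $\epsilon=1$. In view of \eqref{eq:zerofree}, we suppose that $F$ has a zero and seek a contradiction. By Lemma \ref{lem:flat}, in each horizontal strip $F$ has finitely many zeros and $h(s)\to0$ uniformly as $|\re s|\to\infty$.

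Let $z_j=x_j-i\beta_j$ be the distinct zeros of $F$ in the lower half-plane, and let $n_j$ be their multiplicities. Number them so that $\beta_1$ is minimal and $x_1$ is the largest real part among the zeros with $\beta_j=\beta_1$. At $z_j$, the principal part of $h$ is $n_j/(s-z_j)$, and that of $k$ is $n_j^2/(s-z_j)^2+r_j/(s-z_j)$ for some $r_j\in\mathbb C$. For $N>\beta_1$ different from every $\beta_j$, define
\[
\alpha(u):=\sum_{\beta_j<N}n_je^{-iuz_j},\qquad
\kappa(u):=\sum_{\beta_j<N}(n_j^2u+ir_j)e^{-iuz_j},
\]
and put $W:=\kappa\varphi-2\alpha\varphi'$. We shall show that $W$ is very small at the points given by Lemma \ref{lem:peak}.

Fix $v_0$ so large that
\[
\sum_{j\ne1,\ \beta_j=\beta_1}n_j^2e^{v_0(x_j-x_1)}\le\frac1{10}.
\]
At $\zeta=U+iv_0$ we have $|e^{-i\zeta z_j}|=e^{-U\beta_j+v_0x_j}$. Hence, for fixed $N$ and large $U$,
\[
\alpha(\zeta)=n_1e^{-i\zeta z_1}(1+\theta_1),\qquad\kappa(\zeta)=n_1^2Ue^{-i\zeta z_1}(1+\theta_2),
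\]
with $|\theta_1|,|\theta_2|\le1/5$. It follows that, for some $c>0$,
\begin{equation}\label{eq:dominant}
|\alpha(\zeta)|\ge ce^{-\beta_1U},\qquad\re\frac{\kappa(\zeta)}{2\alpha(\zeta)}\ge\frac U4 .
\end{equation}

Take $K$ and the points $\zeta$ from Lemma \ref{lem:peak}. Put $K_1:=K+2$ and $b:=4K_1+\beta_1+1$, and define the test function
\[
\psi(u):=e^{-K_1U(u-\zeta)^2}\,\frac{\sin(bU(u-\zeta))}{\pi(u-\zeta)} .
\]
Note that $v_0$, $K$ and $b$ do not depend on $N$. The estimates below hold for each fixed $N$ once $U$ is large enough.

For $f\in\{\varphi,\varphi',W\}$, let $f_\zeta(w):=f(\zeta+w)e^{-K_1Uw^2}/\varphi(\zeta)$. For some constant $C_N$,
\[
2|\alpha(\zeta+w)|+|\kappa(\zeta+w)|\le C_N(U+|w|)e^{C_N|w|}\le e^{U(1+|w|^2)}.
\]
Together with \eqref{eq:peak2}, this gives, for all three choices of $f$,
\begin{equation}\label{eq:fzeta}
|f_\zeta(t+iy)|\le\exp\big(-Ut^2+2K_1U(1+y^2)\big)\qquad(t,y\in\R).
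\end{equation}
Since $|\sin z|\le|z|e^{|\im z|}$, there is a constant $C_2$, depending only on $K$, $b$ and $v_0$, such that
\begin{equation}\label{eq:fpsi}
|f(u)\psi(u)|\le|\varphi(\zeta)|\exp\big(C_2U-U(\re u-U)^2\big)\qquad(|\im u|\le1).
\end{equation}
We now fix $N>C_2+\beta_1+1$ and let $U\to\infty$ through the values given by Lemma \ref{lem:peak}.

First, $\int_\R W\psi$ is close to $W(\zeta)$. Moving the line of integration to $\im u=v_0$ gives
\[
\int_\R W\psi\,du=\varphi(\zeta)\int_\R W_\zeta(t)\frac{\sin(bUt)}{\pi t}\,dt=\frac{\varphi(\zeta)}{2\pi}\int_{-bU}^{bU}\widehat{W_\zeta}(x)\,dx .
\]
With the last integral taken over all of $\R$, the right side would equal $W(\zeta)$. By \eqref{eq:fzeta} and a shift to $y=\pm1$, we have $|\widehat{W_\zeta}(x)|\le e^{4K_1U-|x|}$. By the choice of $b$,
\begin{equation}\label{eq:reproduce}
\Big|\int_\R W\psi\,du-W(\zeta)\Big|\le|\varphi(\zeta)|\,e^{-(\beta_1+1)U}.
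\end{equation}

Second, $\int_\R W\psi$ is small. The entire functions $\widehat{\varphi\psi}$ and $\widehat{\varphi'\psi}$ decay exponentially in each horizontal strip, so we may move the line of integration in \eqref{eq:fourier} to $\im s=-N$. The residues crossed add up to $\int_\R(-i\kappa\varphi+2i\alpha\varphi')\psi=-i\int_\R W\psi$. Hence
\begin{equation}\label{eq:residue}
2\pi\int_\R W\psi\,du=\int_{\R-iN}\Big(k\,\widehat{\varphi\psi}+2i\,h\,\widehat{\varphi'\psi}\Big)\,ds-2\pi a_0\psi(0).
\end{equation}
For $f\in\{\varphi,\varphi'\}$, compute $\widehat{f\psi}(x-iN)$ on the line $\im u=-\operatorname{sign}x$. By \eqref{eq:fpsi},
\[
|\widehat{f\psi}(x-iN)|\le|\varphi(\zeta)|\,e^{(C_2-N)U-|x|}\int_\R e^{-Ut^2-Nt}\,dt\le|\varphi(\zeta)|\,e^{-(\beta_1+1)U-|x|}.
\]
On the line $\im s=-N$, both $h$ and $k$ are $O(1+|s|)$. Also, \eqref{eq:fpsi} with $f=\varphi$ and $u=0$ gives $|\psi(0)|\le|\varphi(\zeta)|e^{C_2U-U^3}$. Inserting these bounds in \eqref{eq:residue} and using \eqref{eq:reproduce}, we obtain
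\[
W(\zeta)=O\big(|\varphi(\zeta)|\,e^{-(\beta_1+1)U}\big).
\]
Divide by $2\alpha(\zeta)\varphi(\zeta)$ and use the first part of \eqref{eq:dominant}. This yields
\[
\frac{\kappa(\zeta)}{2\alpha(\zeta)}-\frac{\varphi'(\zeta)}{\varphi(\zeta)}=O(e^{-U}).
\]
By \eqref{eq:peak1} and \eqref{eq:dominant}, however, the left side has real part at least $U/8$. This is the desired contradiction.
\end{proof}

\section{Noise of large variance}\label{sec:large}

We show here that \eqref{D} can be dropped once the ratio of noise variance to signal variance passes a threshold which is the same for all signals. The idea is that $h$ is then small, while \eqref{eq:shifth} bounds a smoothed version of $h$ by a quantity that is quadratic in $h$.

\begin{theorem}\label{thm:large}
There is an absolute constant $C_0$ with the following property. Let $X$ be non-degenerate with mean zero and finite variance. If Gaussian noise is least favorable for $X$ at some $\epsilon$ with $\epsilon^2\ge C_0\var X$, then $X$ is Gaussian.
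\end{theorem}

\begin{proof}
Take $\epsilon=1$ and $C_0\ge4$. If $B=0$, then $F$ is constant and \eqref{eq:zerofree} applies. So suppose that $B>0$, and put $\eta:=B/\sqrt\lambda$. By Lemmas \ref{lem:lagrange} and \ref{lem:bounded}, $\lambda\le C_0^{-1/2}$ and $\eta\le2C_1\sqrt\lambda$. By enlarging $C_0$, we may therefore assume that $\lambda$ and $\eta$ are below any given positive absolute constant. Put $\Lambda:=\sqrt{\log(1/\eta)}$. All constants in this proof are absolute.

We begin by bounding $h$ in a wide strip. Fix $x\in\R$ and let $f(w):=F_x(w/\sqrt\lambda)-1$. By \eqref{eq:Fx}, we have $|f|\le2\eta\Lambda\le\eta^{0.95}$ on $[-\Lambda,\Lambda]$, and $|f|\le1+e^{\eta\Lambda+\Lambda^2/2}\le\eta^{-1}$ on the disc $|w|\le\Lambda$. Choose $c\in(0,1/2)$ such that, in the upper and lower halves of this disc, the circular arc has harmonic measure at most $0.05$ at all points with $|w|\le2c\Lambda$. At such points the two-constants theorem gives
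\[
|f(w)|\le\eta^{0.95^2-0.05}\le\eta^{4/5}.
\]
Now $h(x+w/\sqrt\lambda)=\sqrt\lambda f'(w)/(1+f(w))$, and we may assume $c\Lambda\ge2$. Put $r:=c\Lambda/\sqrt\lambda$. Then $h$ is analytic on the strip $|\im z|\le r$, and Cauchy's estimate gives
\begin{equation}\label{eq:strip}
|h(z)|\le\sqrt\lambda\,\eta^{4/5}\quad(|\im z|\le r),\qquad|h'(s)|\le\lambda\eta^{4/5}\quad(s\in\R).
\end{equation}

The right side of \eqref{eq:shifth} is thus at most $2B\lambda\eta^{4/5}|m|$, so $|E[h(S+m)]|\le B\eta^{4/5}$ for all $m$. Let $\gamma$ be the centered Gaussian density of variance $1/(1-\lambda)\le2$. By \eqref{eq:density}, $p=\gamma F/\int\gamma F$. Hence \eqref{eq:Fx} gives $\|p-\gamma\|_1\le CB\le C\eta$, and
\begin{equation}\label{eq:smoothed}
\|h*\gamma\|_\infty\le CB\eta^{4/5}.
\end{equation}

It remains to undo the convolution. Put $h_r(s):=(h(s+ir)+h(s-ir))/2$. The Poisson formula for a strip states that $\hat h=\widehat{h_r}/\cosh(ru)$. Fix a smooth function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, and put $\Omega:=\Lambda/5\ge1$. Then $\hat h=q_1\,\widehat{h*\gamma}+q_2\,\widehat{h_r}$, where
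\[
q_1(u):=\chi(u/\Omega)\,e^{u^2/(2-2\lambda)},\qquad q_2(u):=\frac{1-\chi(u/\Omega)}{\cosh(ru)} .
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem, $\|\check q\|_1\le\|q\|_2+\|q'\|_2$. Hence
\[
\|\check q_1\|_1\le Ce^{5\Omega^2}=C\eta^{-1/5},\qquad\|\check q_2\|_1\le Ce^{-r\Omega/2}\le C\eta,
\]
the last step holding when $\sqrt\lambda\le c/10$. With \eqref{eq:strip} and \eqref{eq:smoothed}, these bounds give
\[
B\le CB\eta^{3/5}+C\eta\sqrt\lambda\,\eta^{4/5}=CB\big(\eta^{3/5}+\eta^{4/5}\big).
\]
This is impossible when $\eta$ is small.
\end{proof}

\begin{remark}
Optimality entered the proofs of Theorems \ref{thm:main} and \ref{thm:large} only through the small perturbations in Lemma \ref{lem:lagrange}. So if $X$ is not Gaussian, and either \eqref{D} holds or $\epsilon^2\ge C_0\var X$, then Gaussian noise is not even locally least favorable. There are noises of the same variance, with density ratio to $\epsilon Z$ uniformly as close to $1$ as we please, which give a strictly larger prediction error.
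\end{remark}

\section{Properties of $\G(X)$}\label{sec:G}

We finally consider an arbitrary signal at all noise levels. Let
\[
\mathcal E(t):=E\big[X-E[X|X+\sqrt tZ]\big]^2,\qquad t>0 .
\]
Analyticity of $\mathcal E$ under other hypotheses is studied in \cite{GWSV}. Theorem \ref{thm:finite} needs the following version.

\begin{proposition}\label{prop:analytic}
If $\G(X)$ is non-empty, then $\mathcal E$ is real analytic on $(0,\infty)$, and there is $\sigma>0$ such that
\[
\mathcal E'(\epsilon^2)=\frac{\sigma^4}{(\sigma^2+\epsilon^2)^2}\qquad\text{for all }\epsilon\in\G(X).
\]
\end{proposition}

\begin{proof}
By scaling, assume that $1\in\G(X)$, and put $\sigma^2:=\lambda/(1-\lambda)$. Let $\nu(dx):=e^{x^2/(2\sigma^2)}P(X\in dx)$, and define
\[
H(\theta,y):=\int e^{-\theta(x-y)^2/2}\,\nu(dx)\qquad(\re\theta>0,\ y\in\R).
\]
The function $H_0(y):=H(1/\lambda,y)$ equals $F(y/\lambda)$, so $\log H_0$ is Lipschitz. Consequently, for all integers $j$,
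\[
\nu([y+j,y+j+1])\le CH_0(y+j)\le Ce^{C|j|}H_0(y).
\]
Thus $H/H_0$ and $(\partial_yH)/H_0$ are analytic in $\theta$, and bounded uniformly in $y$ for $\theta$ in compact sets. For real $\theta$, $\log(H/H_0)$ is convex in $\theta$ and vanishes at $1/\lambda$. The upper bounds on either side of $1/\lambda$ therefore give $\inf_yH(\theta,y)/H_0(y)>0$ for each $\theta>0$. By Cauchy's estimate, $|H|/H_0$ stays bounded away from $0$, uniformly in $y$, on a complex neighborhood of each such $\theta$.

Let $\theta:=1/t+1/\sigma^2$. Given $X+\sqrt tZ=t\theta y$, the conditional mean of $X$ is $y+\partial_yH/(\theta H)$. Hence
\[
\var X-\mathcal E(t)=\frac{t\theta}{\sqrt{2\pi t}}\int_\R\Big(y+\frac{\partial_yH(\theta,y)}{\theta H(\theta,y)}\Big)^2H(\theta,y)\,e^{-t\theta y^2/(2\sigma^2)}\,dy .
\]
For complex $t$ near a positive number, the integrand is analytic in $t$ and bounded by $C(1+y^2)e^{C|y|-cy^2}$. This proves analyticity.

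By \eqref{eq:density}, $\log E[e^{vX}]\sim\sigma^2v^2/2$ as $v\to\infty$. Let $\epsilon\in\G(X)$, and let $a_\epsilon,\lambda_\epsilon$ be the constants of Lemma \ref{lem:lagrange} for $X/\epsilon$. The same asymptotic relation for $X/\epsilon$ gives $\lambda_\epsilon/(1-\lambda_\epsilon)=\sigma^2/\epsilon^2$, that is, $\lambda_\epsilon=\sigma^2/(\sigma^2+\epsilon^2)$. Apply the predictor that is optimal for the noise $\epsilon Z$ to the observation $X+\sqrt tZ$. Lemma \ref{lem:lagrange} gives $\mathcal E(t)\le\epsilon^2a_\epsilon+\lambda_\epsilon^2t$ for all $t>0$, with equality at $t=\epsilon^2$. Hence $\mathcal E'(\epsilon^2)=\lambda_\epsilon^2$.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $X$ be non-degenerate and non-Gaussian, with mean zero and finite variance. Then $\G(X)\cap[\delta,\infty)$ is finite for every $\delta>0$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:large}, $\G(X)$ is bounded. If the claim fails, then $\G(X)$ has an accumulation point in $(0,\infty)$, and after scaling we may assume that $1\in\G(X)$. Proposition \ref{prop:analytic} and the identity theorem give $\mathcal E'(t)=\sigma^4/(\sigma^2+t)^2$ for all $t>0$. Since $0\le\mathcal E(t)\le t$, it follows that $\mathcal E(t)=\sigma^2t/(\sigma^2+t)$. As $t\to\infty$, we have $\mathcal E(t)\to\var X$ (see \cite{GWSV}), so $\sigma^2=\var X$. Thus $\mathcal E(1)$ equals the error of the best linear predictor, and $g$ is linear. Then $h$ has no poles, and $X$ is Gaussian by \eqref{eq:zerofree}, contrary to assumption.
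\end{proof}

\begin{remark}\label{rem:open}
We expect that $\G(X)$ is empty for every non-Gaussian $X$, but we have not proved this. In a counterexample, scaled so that $\epsilon=1$, we would have $\var X>1/C_0$, the density of $X+Z$ would obey \eqref{eq:density}, and the multiple real zeros of $\varphi$ would have positive upper density. The obstacle is Lemma \ref{lem:flat}. If $\varphi$ has a double zero at each non-zero integer, then every smooth $2\pi$-periodic function $h$ of mean zero satisfies \eqref{eq:main} for some $a_0$. That equation alone therefore cannot force $h$ to vanish at infinity.
\end{remark}

\section{Appendix}

We supply here the proof that was postponed in Section \ref{sec:main}.

\begin{proof}[Proof of Lemma \ref{lem:peak}]
Hardy's theorem (\cite{Hardy}) states that if $f(s)=O(e^{-c_1s^2})$ and $\hat f(u)=O(e^{-c_2u^2})$, where $c_1,c_2>0$ and $c_1c_2>1/4$, then $f=0$. By \eqref{eq:density}, the non-zero function $f(s):=p(s)e^{-v_0s}$ satisfies the first bound for some $c_1>0$. Moreover, $|\hat f|$ is even, and
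\[
\hat f(-u)=\varphi(u+iv_0)e^{-(u+iv_0)^2/2}.
\]
Hence there are $K_0>0$ and $u_n\to+\infty$ such that $|\varphi(u_n+iv_0)|\ge e^{-K_0u_n^2}$.

Take $n$ large; the constants below do not depend on $n$. Put $r:=(16K_0+2)u_n$, and define
\[
\Phi(z):=\varphi(z)e^{-(z-r)^2/16},\qquad M(v):=\log\sup_{u\in\R}|\Phi(u+iv)| .
\]
By \eqref{eq:phi}, $M(v)\le C(1+v^2)$, and the supremum defining $M(v_0)$ is attained at some $\zeta=U+iv_0$ with $\varphi(\zeta)\ne0$. The derivative of $\log|\Phi(u+iv_0)|$ vanishes at $u=U$. Hence $\re(\varphi'(\zeta)/\varphi(\zeta))=(U-r)/8$, which gives \eqref{eq:peak1}.

From $|\Phi(\zeta)|\ge|\Phi(u_n+iv_0)|$ and \eqref{eq:phi}, we get $M(v_0)\ge-Cr^2$ and
\[
(U-r)^2\le C+16K_0u_n^2+(r-u_n)^2=C+r^2-ru_n-u_n^2\le(r-u_n/2)^2 .
\]
Thus $u_n/2\le U\le2r$. In particular, $U\to\infty$ with $n$, and $r\le CU$.

By the three-lines theorem, $M$ is convex. For $|t|\le r$ we therefore have
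\[
M(v_0+t)-M(v_0)\le\frac{|t|}{r}\Big(\max_\pm M(v_0\pm r)-M(v_0)\Big)\le Cr|t| .
\]
For $|t|\ge r$, the bounds on $M$ give $M(v_0+t)-M(v_0)\le Ct^2$ directly. Hence, for every $w\in\mathbb C$,
\[
\log\Big|\frac{\varphi(\zeta+w)}{\varphi(\zeta)}\Big|\le C(r|w|+|w|^2)+\frac1{16}\re\big(2(\zeta-r)w+w^2\big)\le C'U(1+|w|^2).
\]
Cauchy's estimate on discs of radius $1$ gives a bound of the same form for $\varphi'(\zeta+w)/\varphi(\zeta)$. This proves \eqref{eq:peak2} for a suitable $K$.
\end{proof}

\end{document}
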